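\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,a4wide}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\kmin}{\underline{k}}
\newcommand{\kmax}{\overline{k}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large\textbf{Neumann-Neumann method with operator weights\\[2pt] for the Stokes-Darcy problem}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\textbf{Abstract}
We replace the scalar weights of the optimized Neumann-Neumann method for the Stokes-Darcy problem by operators that are applied through a reaction-diffusion solve on the interface. For two half-planes and fine meshes, the best scalar weights give a reduction factor close to one when the product of viscosity $\mu_f$ and permeability $\eta_p$ is small. The new factor is zero at every frequency. For a smooth closed or periodic interface it is at most $C\mu_f\eta_p$, uniformly in the slip coefficient; in three dimensions this needs a condition on the permeability, for instance isotropy. For Taylor-Hood elements on quasi-uniform planar meshes with a straight interface, and under a restriction on the boundary conditions at its end points, the condition number is bounded independently of the mesh size $h$, of $\mu_f$, $\eta_p$ and of the slip coefficient. In a periodic channel with constant coefficients it is at most $1+C(\mu_f\eta_p+h^2/(\mu_f\eta_p))$.

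\medskip

\section{Introduction and problem setting}\label{sect:setting}

The Stokes-Darcy problem describes a viscous fluid that occupies a region $\Omega_f$ and filters, through an interface $\Gamma$, into a porous region $\Omega_p$. Both regions have dimension $d\in\{2,3\}$. With $\mathbf{T}=2\mu_f\nabla^s\bu_f-p_f\mathbf{I}$ and $\nabla^s$ the symmetric gradient, the dimensionless equations are
\begin{equation}\label{eq:SD}
-\nabla\cdot\mathbf{T}=\mathbf{f}_f,\quad \nabla\cdot\bu_f=0\quad\mbox{in }\Omega_f,
\qquad
-\nabla\cdot(\eta_p\bK\nabla p_p)=f_p\quad\mbox{in }\Omega_p.
\end{equation}
The viscosity $\mu_f$ and the permeability scale $\eta_p$ are positive constants. The tensor field $\bK$ is fixed, bounded, symmetric and uniformly positive definite. Let $\bn$ be the outer unit normal of $\Omega_f$, and let the index $\tau$ denote tangential components. On $\Gamma$ we require
\begin{equation}\label{eq:interf}
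\bu_f\cdot\bn=-\eta_p\bK\nabla p_p\cdot\bn,\qquad
-\bn\cdot\mathbf{T}\bn=p_p,\qquad
-(\mathbf{T}\bn)_\tau=\xi_f(\bu_f)_\tau.
\end{equation}
The slip coefficient $\xi_f$ may be any bounded nonnegative function, which includes the Beavers-Joseph-Saffman choice. The rest of $\partial\Omega_f$ is split into a no-slip part $\Gamma_f^D$ and a traction-free part $\Gamma_f^N$. The rest of $\partial\Omega_p$ is split into a part $\Gamma_p^D$ with zero pressure and a part with zero flux. An important role is played by the length
\[
\delta=\sqrt{2\mu_f\eta_p}\,,
\]
which is small in most applications.

Eliminating the subdomain unknowns gives an equation $(\Sigma_f+\Sigma_p)\lambda=b$ for the normal velocity $\lambda$ on $\Gamma$. Dirichlet-Neumann iterations for this equation were analysed in \cite{DQ}, and optimized Robin-Robin methods for the coupled problem in \cite{DGG}. Balancing and FETI methods, with bounds that depend on the permeability, were studied in \cite{GS}. Discacciati and Robinson \cite{DR} introduced the preconditioner $\alpha_f\Sigma_f^{-1}+\alpha_p\Sigma_p^{-1}$ and found the best scalars $\alpha_f,\alpha_p$ for two half-planes. As $h\to0$, their optimal reduction factor tends to $|\Gamma|^2/(|\Gamma|^2+2\pi^2\delta^2)$, which is close to one for small $\delta$. Their experiments show very few iterations, but all of them have $\delta<0.08\,h$.

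Parameter-robust preconditioners of other types are available. The closest to ours is the interface preconditioner of Boon \cite{Boon}, which is built from weighted $H^{\pm1/2}(\Gamma)$ norms and requires a generalized eigenvalue problem on $\Gamma$. Monolithic preconditioners were obtained with fractional operators in \cite{BKKM}, and without them in \cite{BHW,HKLR}. These results bound the condition number by a constant. To our knowledge, none of them shows that it tends to one.

In this work we keep the subproblems of \cite{DR} and change the weights. The ideal operator weights are the deluxe weights $(\Sigma_f+\Sigma_p)^{-1}\Sigma_i$ of Dohrmann and Widlund \cite{DW}, but with two subdomains they are as expensive as the coupled problem. We show that for the Stokes-Darcy problem they can be replaced by the resolvent of a differential operator on $\Gamma$, because $\Sigma_p^{-1}\Sigma_f$ is a second-order differential operator up to lower-order terms. Tangential operators have been used in a similar spirit in optimized Schwarz methods \cite{Gander}. We prove the following.
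\begin{itemize}
\item In the half-plane setting of \cite{DR}, the method converges in one iteration (Proposition~\ref{prop:half}).
\item For a smooth closed or periodic interface, the reduction factor is at most $C\delta^2$ and the condition number at most $1+C\delta^2$ (Theorem~\ref{thm:smooth}). The tensor $\bK$ must be smooth near $\Gamma$ and, if $d=3$, satisfy \eqref{eq:g}.
\item For Taylor-Hood elements on quasi-uniform planar meshes with a straight interface, the condition number is uniformly bounded. Here an end point of $\Gamma$ that touches $\Gamma_p^D$ must also touch $\Gamma_f^D$. In a periodic channel with constant coefficients the bound improves to $1+C(\delta+h/\delta)^2$ (Theorem~\ref{thm:fem}).
\end{itemize}
Proposition~\ref{prop:scalar} shows that scalar weights cannot give these bounds. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend on the geometry, on $\bK$, on the function $g$ introduced below, and on the regularity and inf-sup constants of the meshes. They never depend on $\mu_f$, $\eta_p$, $\xi_f$ or $h$.

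\section{Neumann-Neumann method with operator weights}

Let $V$ and $Q$ be the spaces of $H^1$ velocities and Darcy pressures that vanish on $\Gamma_f^D$ and $\Gamma_p^D$, respectively. We write $(\cdot,\cdot)$ for $L^2$ products in the subdomains and $\langle\cdot,\cdot\rangle$ for the pairing on $\Gamma$, and we set
\[
a(\bu,\bv)=(\nabla^s\bu,\nabla^s\bv)+\langle\zeta\bu_\tau,\bv_\tau\rangle,\qquad \zeta=\xi_f/(2\mu_f).
\]
Given $\lambda$ on $\Gamma$, let $\bu^\lambda\in V$ minimize $a(\bv,\bv)$ among divergence-free fields with $\bv\cdot\bn=\lambda$ on $\Gamma$, and let $p^\lambda$ be the associated pressure. Let $\phi^\lambda\in Q$ solve $(\bK\nabla\phi^\lambda,\nabla q)=\langle\lambda,q\rangle$ for all $q\in Q$. Two symmetric operators are then defined by
\begin{equation}\label{eq:AN}
\langle A\lambda,\psi\rangle=a(\bu^\lambda,\bu^\psi)=a(\bu^\lambda,\bv)-(p^\lambda,\nabla\cdot\bv),
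\qquad
\langle N\lambda,\psi\rangle=\langle\phi^\lambda,\psi\rangle,
\end{equation}
where $\bv\in V$ is any field with $\bv\cdot\bn=\psi$ on $\Gamma$. The interface equation for \eqref{eq:SD}--\eqref{eq:interf} has the operator $2\mu_fA+\eta_p^{-1}N$. After multiplication by $\eta_p$ it reads
\begin{equation}\label{eq:S}
S\lambda=b,\qquad S=\Sigma_f+\Sigma_p,\qquad \Sigma_f=\delta^2A,\qquad \Sigma_p=N.
\end{equation}
If $\Gamma_f^N$ or $\Gamma_p^D$ is empty, the data determine the net flux through $\Gamma$. We then subtract a particular flux and pose \eqref{eq:S} on functions of zero mean. Pressures that are determined only up to a constant are taken with zero mean.

Let $D_p$ be an operator on interface functions, and let $D_f=I-D_p$. Starting from $\lambda^{(0)}$, the method performs the following steps for $m\ge0$.
\begin{enumerate}
\item Solve the Stokes and Darcy problems with normal velocity $\lambda^{(m)}$, and form the scaled jump of the normal stress, $\sigma=b-S\lambda^{(m)}$.
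\item Split it into $\sigma_p=D_p^*\sigma$ and $\sigma_f=\sigma-\sigma_p$.
\item Compute $\lambda_f=\Sigma_f^{-1}\sigma_f$, by a Stokes solve with prescribed normal stress, and $\lambda_p=\Sigma_p^{-1}\sigma_p$, by a Darcy solve with prescribed pressure.
\item Set $\lambda^{(m+1)}=\lambda^{(m)}+\lambda_f+D_p(\lambda_p-\lambda_f)$.
\end{enumerate}
This is the Richardson iteration for \eqref{eq:S} with the preconditioner
\begin{equation}\label{eq:P}
P=D_f\Sigma_f^{-1}D_f^*+D_p\Sigma_p^{-1}D_p^*,
\end{equation}
which can also be used in the preconditioned conjugate gradient (PCG) method. We choose
\begin{equation}\label{eq:D}
D_p=(I+\delta^2L)^{-1},
\end{equation}
where $L$ is a second-order elliptic operator on $\Gamma$ that does not depend on $\mu_f$, $\eta_p$ or $\xi_f$.

\subsection{Convergence analysis and choice of the weights}

We begin with the setting of \cite{DR}: $\Omega_f=\{x<0\}$ and $\Omega_p=\{x>0\}$ in $\mathbb{R}^2$, $\xi_f$ is constant, $\eta_p\bK=\mathrm{diag}(\eta_1,\eta_2)$ and $\eta_p=\sqrt{\eta_1\eta_2}$.

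\begin{proposition}\label{prop:half}
In this setting, let $L=-\partial_{yy}$. Then the reduction factor of the method is zero for every frequency $k\ne0$ and all values of the physical parameters.
\end{proposition}

\emph{Proof.} By the Fourier computation in \cite[proof of Proposition 1]{DR}, the symbols of $A$ and $N$ are $|k|$ and $|k|^{-1}$. With $t=\delta^2k^2$, the symbols of $S$ and $P$ are therefore
\[
\widehat S=\frac{1+t}{|k|},\qquad
\widehat P=\frac{t^2}{(1+t)^2}\,\frac{|k|}{t}+\frac{|k|}{(1+t)^2}=\frac{|k|}{1+t}.
\]
Hence $1-\widehat P\widehat S=0$. $\Box$

\smallskip

Scalar weights with $\sqrt{\alpha_f}+\sqrt{\alpha_p}=1$ remove exactly one frequency, as observed in \cite{DR}. The choice \eqref{eq:D} does so for all frequencies at once.

In a bounded domain the weights are no longer exact, and we need to know how their defect enters the spectrum. Let $X_f\subseteq X_p$ be continuously embedded Hilbert spaces with inner products $(\lambda,\psi)_i=\langle\Sigma_i\lambda,\psi\rangle$, $i=f,p$. On $X_f$, put $(\cdot,\cdot)_S=(\cdot,\cdot)_f+(\cdot,\cdot)_p$. The next statement is a form of the averaging-operator argument that is customary for Neumann-Neumann methods \cite{TW}.

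\begin{proposition}\label{prop:theta}
Let $D_p:X_p\to X_f$ be any bounded operator, and let
\begin{equation}\label{eq:theta}
\theta=\sup\big\{(D_pj,\psi)_f-(D_fj,\psi)_p:\ j=\lambda_p-\lambda_f,\ \|\lambda_f\|_f^2+\|\lambda_p\|_p^2\le1,\ \|\psi\|_S\le1\big\}.
\end{equation}
Then $PS$ is self-adjoint for $(\cdot,\cdot)_S$, its spectrum lies in $[1,1+\theta^2]$, and $\|I-PS\|_S=\theta^2$.
\end{proposition}

\emph{Proof.} Equip $X_f$ with $(\cdot,\cdot)_S$, equip the product $X_f\times X_p$ with $(\cdot,\cdot)_f+(\cdot,\cdot)_p$, and denote Hilbert adjoints by $\dagger$. Define
\[
J\lambda=(\lambda,\lambda),\qquad E(\lambda_f,\lambda_p)=D_f\lambda_f+D_p\lambda_p.
\]
Then $J^\dagger J=EJ=I$ and $E^\dagger\psi=(\Sigma_f^{-1}D_f^*S\psi,\,\Sigma_p^{-1}D_p^*S\psi)$, so that $PS=EE^\dagger$. The operator $F=E-J^\dagger$ satisfies $FJ=0$. Therefore
\[
PS=(J^\dagger+F)(J+F^\dagger)=I+FF^\dagger.
\]
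Finally, $E(\lambda_f,\lambda_p)=\lambda_f+D_pj=\lambda_p-D_fj$. This gives $(F(\lambda_f,\lambda_p),\psi)_S=(D_pj,\psi)_f-(D_fj,\psi)_p$, and so $\|F\|=\theta$. $\Box$

\smallskip

Thus $\theta^2$ is the reduction factor of the method in the energy norm, and the condition number satisfies $\kappa(PS)\le1+\theta^2$. By the standard estimate, $m$ PCG iterations multiply the energy error by at most $2(\theta^2/4)^m$. The defect of the weights enters only through its square.

We now estimate $\theta$ for the weights \eqref{eq:D}. For a self-adjoint operator $L\ge I$, let $H_s$ be the associated Hilbert scale, with norms $|\lambda|_s=\|L^{s/2}\lambda\|_{L^2(\Gamma)}$.

\begin{proposition}\label{prop:abstract}
Let $X_f=H_{1/2}$ and $X_p=H_{-1/2}$, and suppose that, for some $c_2\ge c_1>0$,
\begin{equation}\label{eq:equiv}
c_1|\lambda|_{1/2}^2\le\langle A\lambda,\lambda\rangle\le c_2|\lambda|_{1/2}^2,\qquad
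c_1|\lambda|_{-1/2}^2\le\langle N\lambda,\lambda\rangle\le c_2|\lambda|_{-1/2}^2.
\end{equation}
Then the following hold for the weights \eqref{eq:D}, with $C$ depending only on $c_1$ and $c_2$.
\begin{enumerate}
\item[(i)] $1+\theta^2\le(c_1+c_2)^2/(4c_1c_2)$ for all $\delta>0$.
\item[(ii)] $\theta\le C/\delta$.
\item[(iii)] If $C_0,\varepsilon\ge0$ are such that, for all $w\in H_{3/2}$ and $\psi\in H_{1/2}$,
\begin{equation}\label{eq:cons}
|\langle(A-NL)w,\psi\rangle|\le C_0\big(|w|_{1/2}|\psi|_{-1/2}+\varepsilon\,|w|_{3/2}|\psi|_{1/2}\big),
\end{equation}
then $\theta\le CC_0(\delta+\varepsilon/\delta)$.
\end{enumerate}
\end{proposition}

\emph{Proof.} For (i) we follow the usual proof of the Kantorovich inequality. Put $\Lambda=L^{1/2}$ and $S_0=\delta^2\Lambda+\Lambda^{-1}$, so that $D_f=\delta^2\Lambda S_0^{-1}$ and $D_p=\Lambda^{-1}S_0^{-1}$. On $[c_1,c_2]$ we have $c_1c_2/t\le c_1+c_2-t$. Applying this to $\Lambda^{-1/2}A\Lambda^{-1/2}$ and $\Lambda^{1/2}N\Lambda^{1/2}$ gives, in the sense of forms,
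\[
c_1c_2A^{-1}\le(c_1+c_2)\Lambda^{-1}-\Lambda^{-1}A\Lambda^{-1},\qquad
c_1c_2N^{-1}\le(c_1+c_2)\Lambda-\Lambda N\Lambda.
\]
Inserting these in \eqref{eq:P} and completing the square, we obtain
\[
c_1c_2P\le(c_1+c_2)S_0^{-1}-S_0^{-1}SS_0^{-1}\le\tfrac14(c_1+c_2)^2S^{-1}.
\]

For (ii) and (iii), take $\lambda_f,\lambda_p,\psi$ as in \eqref{eq:theta} and put $w=D_pj$. Then $D_fj=\delta^2Lw$, and
\begin{equation}\label{eq:defect}
(D_pj,\psi)_f-(D_fj,\psi)_p=\delta^2\langle(A-NL)w,\psi\rangle.
\end{equation}
The functions $(1+t)/(1+t^2)$ and $t(1+t)/(1+t^2)$ are bounded for $t\ge0$. The spectral theorem for $\delta\Lambda$, together with \eqref{eq:equiv}, thus yields
\[
\delta|w|_{1/2}+\delta^2|w|_{3/2}\le C\big(\delta|\lambda_f|_{1/2}+|\lambda_p|_{-1/2}\big)\le C,
\qquad
\delta|\psi|_{1/2}+|\psi|_{-1/2}\le C.
\]
Under \eqref{eq:cons}, the quantity \eqref{eq:defect} is at most $CC_0\delta^2(\delta^{-1}+\varepsilon\delta^{-3})$, which is (iii). Since $L\ge I$, we always have $|\langle(A-NL)w,\psi\rangle|\le2c_2|w|_{3/2}|\psi|_{1/2}$, and this gives (ii). $\Box$

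\smallskip

The fractional preconditioner $S_0^{-1}$ is of the type used in \cite{Boon}, and \eqref{eq:equiv} gives it the bound $c_2/c_1$. The PCG factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ that results from (i) is the square of the one that results from $c_2/c_1$. The price is two subdomain solves per application, while no fractional power is computed.

\subsection{Convergence analysis for curved interfaces}\label{sect:curved}

Let $\Omega_f$ and $\Omega_p$ be bounded Lipschitz domains in $\mathbb{R}^d$ or in $\mathbb{R}\times\mathbb{T}^{d-1}$, where $\mathbb{T}$ is a circle. We assume that $\Gamma$ is a compact connected $C^\infty$ hypersurface without boundary, at positive distance from the rest of $\partial\Omega_f$ and $\partial\Omega_p$. The set $\Gamma_f^D$ has nonempty interior in $\partial\Omega_f$, and each of $\Gamma_f^N$ and $\Gamma_p^D$ is empty or has nonempty interior. The tensor $\bK$ is smooth near $\Gamma$, and there is a function $g>0$ on $\Gamma$ such that
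\begin{equation}\label{eq:g}
(\bn\cdot\bK\bn)(\mathbf{k}\cdot\bK\mathbf{k})-(\bn\cdot\bK\mathbf{k})^2=g^2|\mathbf{k}|^2\quad\mbox{for all tangent vectors }\mathbf{k}.
\end{equation}
For $d=2$ this is always true, with $g=\sqrt{\det\bK}$. For $d=3$ it holds, for example, if $\bK$ is isotropic on $\Gamma$ or transversely isotropic about $\bn$. We take
\begin{equation}\label{eq:L}
L=I-\nabla_\Gamma\cdot(g\nabla_\Gamma).
\end{equation}
This operator preserves zero mean, and $|\cdot|_s$ is equivalent to the norm of $H^s(\Gamma)$.

\begin{theorem}\label{thm:smooth}
Under these assumptions, for all $\mu_f,\eta_p>0$ and $\xi_f\ge0$, the weights \eqref{eq:D} with $L$ given by \eqref{eq:L} satisfy
\[
\|I-PS\|_S\le C\min\{\delta^2,\delta^{-2}\},\qquad \kappa(PS)\le1+C\min\{\delta^2,\delta^{-2}\}.
\]
\end{theorem}

The proof uses the following classical fact; see \cite{LU} and \cite[Chapter 11]{Grubb}. Consider a smooth collar on one side of $\Gamma$, on which $\bK$ is smooth. Solve $\nabla\cdot(\bK\nabla\varphi)=0$ there, with $\varphi=\psi$ on $\Gamma$ and $\varphi=0$ on the other boundary component. The map from $\psi$ to the outer conormal derivative of $\varphi$ on $\Gamma$ is an invertible, symmetric, classical pseudodifferential operator of order one. Its principal symbol is the square root of the left-hand side of \eqref{eq:g}.

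\smallskip

\emph{Proof.} By Propositions~\ref{prop:theta} and \ref{prop:abstract}, it suffices to establish \eqref{eq:equiv}, and \eqref{eq:cons} with $\varepsilon=0$, with constants independent of $\zeta$.

\smallskip

\noindent\emph{Step 1: norm equivalences.} The divergence maps the $H^1$ fields that vanish on $\Gamma\cup\Gamma_f^D$ onto $L^2(\Omega_f)$, or onto its zero-mean subspace if $\Gamma_f^N=\emptyset$. Hence there is a divergence-free $\bv\in V$ with $\bv=\lambda\bn$ on $\Gamma$ and $\|\bv\|_{H^1}\le C|\lambda|_{1/2}$. As $\bv_\tau=0$, the value $a(\bv,\bv)$ does not involve $\zeta$. The trace theorem, Korn's inequality and the minimality of $\bu^\lambda$ now give
\[
|\lambda|_{1/2}^2\le C\|\bu^\lambda\|_{H^1}^2\le Ca(\bu^\lambda,\bu^\lambda)\le Ca(\bv,\bv)\le C|\lambda|_{1/2}^2.
\]
The pressure is controlled by test fields that vanish on $\Gamma$, so its bound does not involve $\zeta$ either:
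\begin{equation}\label{eq:stab}
\|\bu^\lambda\|_{H^1}+\|p^\lambda\|_{L^2}+a(\bu^\lambda,\bu^\lambda)^{1/2}\le C|\lambda|_{1/2}.
\end{equation}
Moreover, $\langle N\lambda,\lambda\rangle=\sup_{q\in Q}\langle\lambda,q\rangle^2/(\bK\nabla q,\nabla q)\asymp|\lambda|_{-1/2}^2$ by the trace, extension and Poincar\'e inequalities. This proves \eqref{eq:equiv}.

\smallskip

\noindent\emph{Step 2: comparison of $A$ with a Laplace problem.} By density, we may take $w$ and $\psi$ smooth. Fix a collar $\mathcal{C}_f\subset\Omega_f$ of $\Gamma$. Let $\varphi$ be harmonic in $\mathcal{C}_f$, equal to $\psi$ on $\Gamma$ and zero on the other boundary component, and put $B_f\psi=\partial_{\bn}\varphi$. Let $r\in C^\infty(\overline{\Omega}_f)$ equal $-\mathrm{dist}(\cdot,\Gamma)$ near $\Gamma$ and vanish outside a thinner collar. Then $r=0$, $\nabla r=\bn$ and $(\nabla^2r)\bn=0$ on $\Gamma$. We use the field of Papkovich-Neuber type
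\[
\bv=\varphi\nabla r-r\nabla\varphi,
\]
extended by zero. It satisfies
\[
\bv=\psi\bn\ \mbox{ on }\Gamma,\qquad \nabla\cdot\bv=\varphi\Delta r,\qquad \nabla^s\bv=\varphi\nabla^2r-r\nabla^2\varphi.
\]
Write $(\bu,p)=(\bu^w,p^w)$. Since $\bv_\tau=0$, the slip term drops out of \eqref{eq:AN}, and
\[
\langle Aw,\psi\rangle=(\nabla\bu,\varphi\nabla^2r)-(\nabla\bu,r\nabla^2\varphi)-(p,\varphi\Delta r).
\]
We integrate the middle term by parts. Using $r|_\Gamma=0$ and $\Delta\varphi=0$ first, and then $\nabla\cdot\bu=0$ and $(\nabla^2r)\bn=0$, we find
\begin{align*}
-(\nabla\bu,r\nabla^2\varphi)&=(\bu,(\nabla^2\varphi)\nabla r)
=(\bu,\nabla(\nabla\varphi\cdot\nabla r))-((\nabla^2r)\bu,\nabla\varphi)\\
&=\langle w,B_f\psi\rangle+(\varphi,\nabla\cdot((\nabla^2r)\bu)).
\end{align*}
We arrive at the identity
\begin{equation}\label{eq:identity}
\langle Aw,\psi\rangle=\langle w,B_f\psi\rangle+\big(\varphi,\ 2\nabla^2r:\nabla\bu+\nabla\Delta r\cdot\bu-p\,\Delta r\big).
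\end{equation}
To bound $\varphi$, let $z\in H^2\cap H_0^1(\mathcal{C}_f)$ solve $-\Delta z=\varphi$. Then $\|\varphi\|_{L^2}^2=-\langle\psi,\partial_{\bn}z\rangle\le C|\psi|_{-1/2}\|\varphi\|_{L^2}$. With \eqref{eq:stab} and the symmetry of $B_f$, it follows that
\begin{equation}\label{eq:AB}
|\langle(A-B_f)w,\psi\rangle|\le C|w|_{1/2}|\psi|_{-1/2}.
\end{equation}

\smallskip

\noindent\emph{Step 3: comparison of $B_f$ with $NL$.} Let $B_p$ be the Dirichlet-to-Neumann map for $\bK$ on a collar $\mathcal{C}_p\subset\Omega_p$. By the symmetry of $N$ and $B_p$,
\[
\langle(B_f-NL)w,\psi\rangle=\langle(B_f-B_p^{-1}L)w,\psi\rangle+\langle Lw,B_p^{-1}\psi-\phi^\psi\rangle.
\]
The principal symbols of $B_f$, $B_p$ and $L$ are $|\mathbf{k}|$, $g|\mathbf{k}|$ and $g|\mathbf{k}|^2$. Hence $B_f-B_p^{-1}L$ has order zero and is bounded on $H^{1/2}(\Gamma)$, so the first term is at most $C|w|_{1/2}|\psi|_{-1/2}$.

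In the second term, $B_p^{-1}\psi-\phi^\psi$ is the trace of the difference of two solutions in $\mathcal{C}_p$ with the same conormal derivative on $\Gamma$. Both have $H^1$ norm at most $C|\psi|_{-1/2}$. By regularity for the homogeneous Neumann condition, their difference obeys the same bound in $H^2$ near $\Gamma$, and so does its trace in $H^{3/2}(\Gamma)$. The second term is therefore at most $C|Lw|_{-3/2}|\psi|_{-1/2}=C|w|_{1/2}|\psi|_{-1/2}$.

Together with \eqref{eq:AB}, this gives
\begin{equation}\label{eq:cons0}
|\langle(A-NL)w,\psi\rangle|\le C|w|_{1/2}|\psi|_{-1/2},
\end{equation}
as required. $\Box$

\smallskip

For fixed geometry, $\bK$ and $\zeta$, the order $\delta^2$ is sharp unless the method is exact. Indeed, if $A=NL$, then $\theta=0$ by \eqref{eq:defect}. Otherwise, fix smooth $w,\psi$ with $\langle(A-NL)w,\psi\rangle\ne0$, and take $\lambda_p=0$ and $\lambda_f=-(I+\delta^2L)w$. For $\delta\le1$ we have $\|\lambda_f\|_f\le C\delta$ and $\|\psi\|_S\le C$, so \eqref{eq:defect} gives $\theta\ge c\delta$, where $c$ may now depend on $\zeta$.

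\section{Finite element results}

Let $d=2$ and let $\Gamma$ be straight. We use quasi-uniform affine meshes of size $h\le1$ that match on $\Gamma$ and resolve the partition of the boundary. The Stokes problem is discretized by $\mathbb{Q}_2$--$\mathbb{Q}_1$ or $\mathbb{P}_2$--$\mathbb{P}_1$ Taylor-Hood elements, and the Darcy problem by continuous quadratic elements. We assume the usual uniform inf-sup condition \cite{BBF} for velocities that vanish on $\Gamma\cup\Gamma_f^D$. Two configurations are considered.
\begin{enumerate}
\item[(G1)] The subdomains are Lipschitz polygons with the common side $\Gamma$. The sets $\Gamma_f^D$, $\Gamma_f^N$ and $\Gamma_p^D$ are nonempty finite unions of segments. Let $Z_f$ and $Z_p$ be the sets of end points of $\Gamma$ that lie in the closures of $\Gamma_f^D$ and $\Gamma_p^D$. We assume $Z_p\subseteq Z_f$. The function $g$ in \eqref{eq:L} is any fixed function bounded above and below by positive constants.
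\item[(G2)] The subdomains are $\Omega_f=(-d_f,0)\times\mathbb{T}$ and $\Omega_p=(0,d_p)\times\mathbb{T}$. There is no slip at $x=-d_f$, and either zero pressure or zero flux at $x=d_p$. The coefficients $\bK$ and $\xi_f$ are constant, and $g=\sqrt{\det\bK}$. We put $Z_f=Z_p=\emptyset$.
\end{enumerate}

Let $X_h$ be the space of discrete normal velocities on $\Gamma$, and $Y_h$ the space of traces of discrete Darcy pressures. They consist of the continuous piecewise quadratics that vanish on $Z_f$ and $Z_p$, respectively, so $X_h\subseteq Y_h$. In (G2), both are restricted to zero mean. The discrete version of \eqref{eq:AN} defines $A_h$ and $N_h$ on $X_h$. In this section $\Sigma_f=\delta^2A_h$ and $\Sigma_p=N_h$; up to the factor $\eta_p$, these are the Schur complements used in \cite{DR}.

Define $L_h$ on $Y_h$ by $\langle L_h\chi,\chi'\rangle=\langle\chi,\chi'\rangle+\langle g\,\partial_\tau\chi,\partial_\tau\chi'\rangle$, and put $G=(I+\delta^2L_h)^{-1}$. If $Z_f=Z_p$, we take $D_p=G$. In terms of the interface mass matrix $\mathsf{M}$ and the matrix $\mathsf{L}$ of this bilinear form,
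\[
D_p=(\mathsf{M}+\delta^2\mathsf{L})^{-1}\mathsf{M}.
\]
An iteration thus costs two sparse one-dimensional solves more than an iteration of \cite{DR}.

At an end point $z\in Z_f\setminus Z_p$, a no-slip wall meets an impermeable one, and $G\lambda$ need not vanish at $z$. We correct this without changing the net flux. Let $\ell_z$ be the length of the shortest chain of mesh edges on $\Gamma$ that starts at $z$ and has length at least $\min\{\delta,|\Gamma|\}$. With $t=\mathrm{dist}(\cdot,z)/\ell_z$, let $\beta_z=(1-t)(1-3t)$ for $t\le1$, and $\beta_z=0$ elsewhere. Then $\beta_z\in Y_h$ has zero mean, equals one at $z$ and vanishes at the other end point. In all cases we set
\begin{equation}\label{eq:Dh}
D_p\lambda=G\lambda-\sum_{z\in Z_f\setminus Z_p}(G\lambda)(z)\,\beta_z\ \in X_h,\qquad\lambda\in X_h.
\end{equation}

\begin{theorem}\label{thm:fem}
For the weights \eqref{eq:Dh}, the eigenvalues of $PS$ lie in $[1,1+\theta^2]$, where, for all $\mu_f,\eta_p>0$ and $\xi_f\ge0$,
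\begin{align}
\theta&\le C\min\{1,\ \delta/h,\ 1/\delta\}&&\mbox{in case (G1)},\label{eq:G1}\\
\theta&\le C\min\{\delta+h/\delta,\ \delta/h,\ 1/\delta\}&&\mbox{in case (G2)}.\label{eq:G2}
\end{align}
In particular, $\kappa(PS)\le C$ in both cases.
\end{theorem}

\emph{Proof.} We apply Proposition~\ref{prop:theta} with $X_f=X_p=X_h$.

Let $|\chi|_{s,h}=\|L_h^{s/2}\chi\|_{L^2(\Gamma)}$ on $Y_h$. The spectrum of $L_h$ lies in $[1,Ch^{-2}]$, which gives the inverse inequalities between these norms. Let $\|\cdot\|_*$ be the Hilbert interpolation norm of order $1/2$ between $|\cdot|_{0,h}$ and $|\cdot|_{1,h}$ on $X_h$, normalized so that
\[
|\lambda|_{1/2,h}\le\|\lambda\|_*\le|\lambda|_{0,h}^{1/2}\,|\lambda|_{1,h}^{1/2}.
\]
It equals $|\cdot|_{1/2,h}$ if $X_h=Y_h$. On quasi-uniform meshes the $L^2$ projection is $H^1$-stable, and hence discrete and continuous interpolation norms are equivalent \cite{AL}. Thus $\|\cdot\|_*$ and $|\cdot|_{1/2,h}$ are equivalent to the trace norms of $V$ and $Q$ on $\Gamma$. In (G2), $|\cdot|_{s,h}\asymp|\cdot|_s$ on $X_h$ for $|s|\le1$, the negative orders following by duality.

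Given $\psi\in X_h$, extend $\psi\bn$ to a field in $V$, apply the Scott-Zhang interpolant \cite{SZ}, and correct the divergence by the inf-sup condition. This produces a discretely divergence-free field $R_h\psi$ that equals $\psi\bn$ on $\Gamma$ and satisfies $\|R_h\psi\|_{H^1}\le C\|\psi\|_*$. Darcy traces have bounded discrete extensions in the same way. The argument of Step 1 of Theorem~\ref{thm:smooth} then gives
\begin{equation}\label{eq:equivh}
\|\lambda\|_f\asymp\delta\|\lambda\|_*,\qquad\|\lambda\|_p\asymp|\lambda|_{-1/2,h},\qquad\lambda\in X_h.
\end{equation}

\smallskip

\noindent\emph{Case 1: (G1) with $\delta\le1$.} Put $\ell=\max\{\delta,h\}$ and $\gamma=\delta/\ell\le1$. We must show that $\theta\le C\gamma$. For every eigenvalue $k^2$ of $L_h$ we have $(1+\ell k)^2\le C(1+\delta^2k^2)$. Consequently, on $Y_h$,
\begin{align}
|G\chi|_{t,h}&\le C\ell^{s-t}|\chi|_{s,h},&&0\le t-s\le2,\label{eq:Ga}\\
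|(I-G)\chi|_{t,h}&\le C\gamma^2\ell^{s-t}|\chi|_{s,h},&&0\le s-t\le2.\label{eq:Gb}
\end{align}
Since $\ell_z\asymp\ell$, we have
\begin{equation}\label{eq:beta}
|\beta_z|_{t,h}\le C\ell^{1/2-t},\qquad -1\le t\le1.
\end{equation}
For $t=1$ this is a direct computation. For $t=-1$ it follows from the zero mean of $\beta_z$ and the Poincar\'e inequality on its support. The other values follow by interpolation.

For $z\in Z_f\setminus Z_p$ and $\lambda\in X_h$, we claim that
\begin{equation}\label{eq:cz}
|(G\lambda)(z)|\le C\gamma^2\ell^{s-1/2}|\lambda|_{s,h},\qquad s\in\{-\tfrac12,0,1\}.
\end{equation}
We use the trace inequality $|\chi(z)|\le C(\ell^{-1/2}|\chi|_{0,h}+\ell^{1/2}|\chi|_{1,h})$. For $s=1$, apply it to $\chi=(I-G)\lambda$, and use $\lambda(z)=0$ and \eqref{eq:Gb}. If $\delta<h$, the other two values of $s$ follow from this by the inverse inequality. If $\delta\ge h$, then $\gamma=1$, and they follow by taking $\chi=G\lambda$ and using \eqref{eq:Ga}. Interpolation between $s=0$ and $s=1$ also gives
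\begin{equation}\label{eq:czstar}
|(G\lambda)(z)|\le C\gamma^2\|\lambda\|_*.
\end{equation}

By \eqref{eq:Ga}, \eqref{eq:beta} and \eqref{eq:cz}, we have $|D_p\lambda|_{t,h}\le C\ell^{s-t}|\lambda|_{s,h}$ for $(s,t)=(0,0)$, $(1,1)$, $(-\frac12,0)$ and $(-\frac12,1)$. Interpolating the first two bounds, and then the last two, we obtain
\[
\|D_p\lambda\|_*\le C\|\lambda\|_*,\qquad\|D_p\lambda\|_*\le C\ell^{-1}|\lambda|_{-1/2,h}.
\]
Next, $D_f\lambda=(I-G)\lambda+\sum_z(G\lambda)(z)\beta_z$. Hence \eqref{eq:Gb}--\eqref{eq:czstar} give
\[
|D_f\lambda|_{-1/2,h}\le C\gamma^2\ell\|\lambda\|_*,\qquad|D_f\lambda|_{-1/2,h}\le C\gamma^2|\lambda|_{-1/2,h}.
\]
Let $j=\lambda_p-\lambda_f$ and $\psi$ be as in \eqref{eq:theta}. We apply the left-hand estimates to $\lambda_f$ and the right-hand ones to $\lambda_p$. By \eqref{eq:equivh}, this gives $\|D_pj\|_f\le C$ and $\|D_fj\|_p\le C\gamma$. Moreover, $\|\psi\|_f\le C\gamma$. This is trivial if $\gamma=1$, and otherwise it follows from $\|\psi\|_*\le Ch^{-1}|\psi|_{-1/2,h}$. The Cauchy-Schwarz inequality in \eqref{eq:theta} yields $\theta\le C\gamma$.

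\smallskip

\noindent\emph{Case 2: (G1) with $\delta>1$.} Now $\ell_z\asymp1$ and $|G\lambda|_{1,h}\le\delta^{-2}|\lambda|_{-1,h}$, so $|D_p\lambda|_{1,h}\le C\delta^{-2}|\lambda|_{-1/2,h}$. In \eqref{eq:theta} we have $|j|_{-1/2,h}\le C$. It follows that $\|D_pj\|_f\le C/\delta$ and $\|D_fj\|_p\le C$. Since $\|\psi\|_p\le C\|\psi\|_*\le C/\delta$, we obtain $\theta\le C/\delta$. This completes the proof of \eqref{eq:G1}.

\smallskip

\noindent\emph{Case 3: (G2).} By \eqref{eq:equivh}, Proposition~\ref{prop:abstract} applies to $A_h$, $N_h$ and $L_h$. Part (ii) gives $\theta\le C/\delta$. The inverse inequalities show that \eqref{eq:cons} holds with $C_0=C/h$ and $\varepsilon=0$, which gives $\theta\le C\delta/h$. It remains to prove \eqref{eq:cons} with $C_0=C$ and $\varepsilon=h$.

Let $w,\psi\in X_h$, and put $f=L_hw$ and $\tilde w=L^{-1}f$. Then $w$ is the Galerkin approximation of $\tilde w$. The standard $H^1$ and $L^2$ error estimates, of orders $h^{1/2}$ and $h^{3/2}$, imply
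\begin{equation}\label{eq:ritz}
|\tilde w-w|_{1/2}\le Ch|\tilde w|_{3/2},\qquad|\tilde w|_{3/2}=|f|_{-1/2}\le C|w|_{3/2,h}.
\end{equation}
We split
\begin{equation}\label{eq:split}
\langle(A_h-N_hL_h)w,\psi\rangle=\langle(A-NL)\tilde w,\psi\rangle+\langle(N-N_h)f,\psi\rangle+\langle A_hw-A\tilde w,\psi\rangle.
\end{equation}
Configuration (G2) satisfies the assumptions of Section~\ref{sect:curved}. By \eqref{eq:cons0} and \eqref{eq:ritz}, the first term is at most $C(|w|_{1/2}+h|w|_{3/2,h})|\psi|_{-1/2}$. The second term equals $\langle f,\phi^\psi-\phi_h^\psi\rangle$, where $\phi_h^\psi$ is the finite element approximation of $\phi^\psi$. Since $\|\phi^\psi\|_{H^2}\le C|\psi|_{1/2}$ in the strip, it is at most $Ch|w|_{3/2,h}|\psi|_{1/2}$.

For the third term we need an error estimate that is uniform in $\zeta$. Let $(\bu,p)=(\bu^{\tilde w},p^{\tilde w})$ with $\bu=(u_1,u_2)$. By translation invariance, $(\partial_y\bu,\partial_yp)$ is the solution with datum $\partial_y\tilde w$, so it is controlled by \eqref{eq:stab}. The equations $\nabla\cdot\bu=0$ and $\frac12\Delta\bu=\nabla p$ give the remaining derivatives:
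\[
\partial_{xx}u_1=-\partial_{xy}u_2,\qquad\partial_xp=\tfrac12\Delta u_1,\qquad\partial_{xx}u_2=2\partial_yp-\partial_{yy}u_2.
\]
Therefore
\[
\|\bu\|_{H^2}+\|p\|_{H^1}+\zeta^{1/2}\|\partial_yu_2\|_{L^2(\Gamma)}\le C|\tilde w|_{3/2}.
\]
Let $I_h$ be the nodal interpolant, and let $q_h$ be the $L^2$ projection of $p$ onto the discrete pressures. Write $\|\bv\|_a=a(\bv,\bv)^{1/2}$. Since $\|u_2-I_hu_2\|_{L^2(\Gamma)}\le Ch\|\partial_yu_2\|_{L^2(\Gamma)}$, we have
\[
\|\bu-I_h\bu\|_a+\|p-q_h\|_{L^2}\le Ch|\tilde w|_{3/2}.
\]
We add two corrections to $I_h\bu$. The first is a discrete extension of $(w-I_h\bu\cdot\bn)\bn$. The second vanishes on $\partial\Omega_f$ and restores the discrete divergence constraint, which is possible because $w$ has zero mean. By \eqref{eq:ritz}, the trace theorem and the inf-sup condition, both have $H^1$ norm at most $Ch|\tilde w|_{3/2}$. Neither has a tangential trace. We thus obtain a discretely divergence-free $\bv_h$ with $\bv_h\cdot\bn=w$ and $\|\bu-\bv_h\|_a\le Ch|\tilde w|_{3/2}$.

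Let $\bu_h$ be the discrete Stokes velocity with datum $w$. The field $\mathbf{e}=\bu_h-\bv_h$ is discretely divergence-free and has zero normal trace, so
\[
\|\mathbf{e}\|_a^2=a(\bu-\bv_h,\mathbf{e})-(p-q_h,\nabla\cdot\mathbf{e}).
\]
Hence $\|\bu-\bu_h\|_a\le Ch|\tilde w|_{3/2}$. Testing \eqref{eq:AN} and its discrete version with $R_h\psi$, we conclude that
\[
|\langle A_hw-A\tilde w,\psi\rangle|=|a(\bu_h-\bu,R_h\psi)+(p-q_h,\nabla\cdot R_h\psi)|\le Ch|w|_{3/2,h}|\psi|_{1/2}.
\]
All three terms in \eqref{eq:split} have the required bound, and \eqref{eq:G2} follows. $\Box$

\smallskip

Finally, we show that no tuning of scalar weights gives comparable estimates.

\begin{proposition}\label{prop:scalar}
Let $P_0=\alpha_f\Sigma_f^{-1}+\alpha_p\Sigma_p^{-1}$, where $\alpha_f,\alpha_p\ge0$ are not both zero and may depend on all the parameters.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:smooth}, $P_0S$ is unbounded if $\alpha_p>0$, and $\kappa(P_0S)\ge1+c\delta^{-2}$ if $\alpha_p=0$.
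\item[(ii)] In case (G2), or in case (G1) with $Z_f=Z_p$, we have $\kappa(P_0S)\ge c\min\{\delta/h,1/\delta\}^2$ for $h\le\delta\le1$.
\end{enumerate}
\end{proposition}

\emph{Proof.} Let $t_1\le t_2\le\cdots$ be the eigenvalues of $\Sigma_f\lambda=t\,\Sigma_p\lambda$. The eigenvalues of $P_0S$ are $\Phi(t_i)$, where $\Phi(t)=(1+t)(\alpha_p+\alpha_f/t)$. By the min-max principle and \eqref{eq:equiv} or \eqref{eq:equivh}, we have $t_i\asymp\delta^2\nu_i$, where $\nu_i$ are the eigenvalues of $L$ or $L_h$.

In (i), $t_i\to\infty$. If $\alpha_p>0$, then $\Phi(t_i)\to\infty$. If $\alpha_p=0$, then $\Phi(t_i)\to\alpha_f$, while $\Phi(t_1)\ge\alpha_f(1+c\delta^{-2})$.

In (ii), $\nu_i\asymp i^2$ for $1\le i\le n$, where $n=\dim X_h\asymp1/h$. Hence some $t_i\asymp1$, and for this index $\Phi(t_i)\le C(\alpha_f+\alpha_p)$. On the other hand, $\Phi(t_1)\ge c\,\alpha_f\delta^{-2}$ and $\Phi(t_n)\ge c\,\alpha_p\delta^2h^{-2}$. $\Box$

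\smallskip

Table~\ref{table:bounds} collects the results. Its first scalar entry is $(1+\rho)/(1-\rho)$, where $\rho$ is the optimal reduction factor of \cite{DR} for the frequencies $\kmin\le|k|\le\kmax$.

\begin{table}[hbt]
\caption{Condition numbers for $h\le\delta\le1$. In the last row, the lower bound is for $Z_f=Z_p$.}\label{table:bounds}
\begin{center}
\begin{tabular}{lll}
Setting & Best scalar weights & Operator weights\\
\hline
Two half-planes & $1+\delta^2(\kmax-\kmin)^2/(1+\delta^2\kmin\,\kmax)^2$ & $1$\\
Smooth interface (Theorem~\ref{thm:smooth}) & $\ge1+c\delta^{-2}$ & $\le1+C\delta^2$\\
Finite elements, (G2) & $\ge c\min\{\delta/h,1/\delta\}^2$ & $\le1+C(\delta+h/\delta)^2$\\
Finite elements, (G1) & $\ge c\min\{\delta/h,1/\delta\}^2$ & $\le C$\\
\hline
\end{tabular}
\end{center}
\end{table}

For instance, if $h=\delta^2$ in the periodic channel, every choice of scalar weights has a condition number of at least $c/h$, whereas the operator weights give at most $1+Ch$.

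When $\Gamma$ has end points and $h\le\delta\le1$, or when $h\asymp\delta$ in the periodic channel, we have proved a uniform bound but not convergence of the condition number to one. Finite elements on curved interfaces are not covered by Theorem~\ref{thm:fem}, and no numerical experiments are reported here.

\end{document}
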